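\documentclass[english,onecolumn]{IEEEtran}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\PD}{\mathcal{PD}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\begin{document}

\title{A Short Proof of the DD Bound for \\ Sparsity-Constrained Group Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Group testing looks for $d$ defective items among $n$ using pooled tests, each of which reports whether its pool contains a defective. We study the case in which no item may enter more than $\gamma$ tests. Tan and Scarlett (2020) bounded the number of tests that the Definite Defectives (DD) decoder then needs under the near-constant tests-per-item design. We give a one-page proof of a stronger statement, which uses no more tests, has a smaller error bound, and holds for all $n$, $d$ and $\gamma$. The idea is to pad the set of positive tests to size exactly $\gamma d$. The set of non-defectives confined to the padded set is then independent of the placement of the defectives, so neither the number of positive tests nor the number of collisions needs a tail bound. The same lemma gives a short proof of the accompanying converse. We also show that, for constant $\gamma$, a factor of $d^{1/\gamma^2}$ in the bound is necessary for DD.
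\end{abstract}

\section{Introduction}

A group test takes a pool of items and returns a positive outcome exactly when the pool contains a defective item. The aim is to find all the defectives with few tests. The problem began with blood screening \cite{Dor43}, and its many later uses are surveyed in \cite{AJS19}. A procedure is \emph{adaptive} if it may choose each pool after seeing earlier outcomes, and \emph{non-adaptive} otherwise.

Since a physical sample can be split only so many times, Gandikota \emph{et al.} \cite{Gan19} considered \emph{$\gamma$-divisible} items, which may be tested at most $\gamma$ times each. Tan and Scarlett \cite{TS20} improved the bounds for this model. We take as their main theorem the guarantee for the DD decoder \cite[Thm.~9]{TS20}, and our goal is to prove it simply. We also give short proofs of their other main bounds for $\gamma$-divisible items.

\subsection{Problem Setup}

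There are $n$ items, and the defective set $\cD$ is uniformly distributed over the subsets of size $d$, where $1\le d<n$. From the pools and outcomes of $T$ noiseless tests, a decoder forms an estimate $\widehat{\cD}$. Its error probability is $P_e=\PP(\widehat{\cD}\ne\cD)$.

In the \emph{near-constant tests-per-item design} \cite{JAS19}, each item makes $\gamma$ \emph{draws} from $\{1,\dots,T\}$ and joins every test that it draws. The $\gamma n$ draws are uniform, mutually independent, and independent of $\cD$. The defectives occupy at most $\gamma d$ tests, and throughout the paper we write
\begin{equation}
p=\frac{\gamma d}{T}.
\end{equation}
Our asymptotic statements mostly concern the regime
\begin{equation}
d\in\Theta(n^\theta),\qquad \gamma\in\Theta\big((\log n)^c\big),\qquad \text{with }\theta\in(0,1)\text{ and } c\in[0,1)\text{ fixed}. \label{eq:regime}
\end{equation}

\subsection{Related Work} \label{sec:related}

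Gandikota \emph{et al.} \cite{Gan19} attained error probability $\epsilon$ with $\lceil e\gamma d(n/\epsilon)^{1/\gamma}\rceil$ non-adaptive tests. Tan and Scarlett improved on this using the DD decoder of \cite{ABJ14}, which is recalled in Definition \ref{def:DD}.

\begin{theorem}[{\cite[Thm.~9]{TS20}}] \label{thm:TS}
Assume \eqref{eq:regime}, and let $\alpha\in(0,1)$ and $\beta_n\to0$. If the near-constant tests-per-item design has
\begin{equation}
T=\gamma d\max\bigg\{e^{\frac1\alpha H_2(\max\{\alpha,\frac12\})}\Big(\frac d{\beta_n}\Big)^{\frac1{\alpha\gamma}},\ \Big(\frac{2(n-d)}{d}\Big)^{\frac1\gamma}\Big(\frac d{\beta_n}\Big)^{\frac1{(1-\alpha)\gamma^2}}\bigg\} \label{eq:TS}
\end{equation}
tests, then DD satisfies
\begin{equation}
P_e\le\exp\bigg(-\frac{3d}{16}\Big(\frac{\beta_n}{d}\Big)^{\frac1{(1-\alpha)\gamma}}\bigg)+2e^{-2(\gamma d)^{1/3}}+2\beta_n(1+o(1)). \label{eq:TSerr}
\end{equation}
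\end{theorem}

The proof in \cite{TS20} controls three random quantities. It treats the number of positive tests with McDiarmid's inequality, the number of collisions of each defective with a cutoff and an entropy estimate, and the number of surviving non-defectives with Bernstein's inequality. It then conditions on all three being typical, and uses \eqref{eq:regime} to absorb the resulting errors. It builds on the unconstrained analysis of Johnson, Aldridge and Scarlett \cite{JAS19}, which combines concentration with a chain of conditional distributions.

Gebhard \emph{et al.} studied the same model concurrently, building on \cite{Coj20}, and the two lines of work were combined in \cite{Geb22}. That paper gives a converse for arbitrary non-adaptive designs, which we do not address. It also states that $(1+\epsilon)\gamma d\max\{d,n/d\}^{1/\gamma}$ tests suffice for DD; we return to this statement in Section \ref{sec:DD}. For a different design, made of independent blocks, Tan, Tan and Scarlett \cite[Thm.~2]{TTS22} bound the probability of missing a defective by a power resembling the one in our Lemma \ref{lem:mask}.

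\subsection{Overview of the Paper}

\begin{itemize}
\item Section \ref{sec:adaptive} records the adaptive bounds of \cite[Thms.~6 and 7]{TS20}. Their original proofs are already elementary, and we only compress them.
\item Section \ref{sec:nonadaptive} contains our main result, Theorem \ref{thm:DD}, which implies Theorem \ref{thm:TS}. Its whole proof is in Sections \ref{sec:prelim} and \ref{sec:DDproof}. The rest of the section proves the converse of \cite[Thm.~8 and Cor.~1]{TS20} (Theorem \ref{thm:conv}) and a limitation of DD (Theorem \ref{thm:limit}).
\end{itemize}

From \cite{ABJ14,JAS19} we keep the plan of asking whether the surviving non-defectives cover the tests in which a defective is alone. From \cite{TS20} we keep the union bound for that covering event. Bounding the number of positive tests by $\gamma d$ is also standard when counting the survivors \cite{Gan19,TS20}. What we add is the use of an actual set of $\gamma d$ tests in \emph{both} steps. This makes the survivors independent of the defectives, after which the collisions can be averaged out one draw at a time. Only a binomial tail bound remains.

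{\bf Notation.} Logarithms are natural, $H_2(x)=-x\log x-(1-x)\log(1-x)$, and $0^0=1$. Limits are taken as $n\to\infty$.

\section{The Adaptive Setting} \label{sec:adaptive}

Nothing in this section is needed later.

\subsection{Bounds for $\gamma$-Divisible Items}

\begin{theorem}[Adaptive Bounds] \label{thm:adaptive}
If an algorithm for $\gamma$-divisible items uses at most $T$ tests and has $P_e\le\epsilon<1$, then
\begin{equation}
\max\{T,\gamma d\}\ge e^{-1}(1-\epsilon)^{\frac1{\gamma d}}\,\gamma d\Big(\frac nd\Big)^{\frac1\gamma}. \label{eq:adaptive}
\end{equation}
Conversely, $\gamma d\lceil(n/d)^{1/\gamma}\rceil$ adaptive tests suffice for $P_e=0$.
\end{theorem}
\begin{proof}
See Section \ref{sec:adaptiveproof}.
\end{proof}

Under the standing assumption $\gamma\in o(\log(n/d))$ of \cite{TS20}, we have $(n/d)^{1/\gamma}\to\infty$. The ceiling is then negligible, and for fixed $\epsilon$ the maximum in \eqref{eq:adaptive} must eventually be $T$. If also $\gamma d\to\infty$, the two bounds differ by a factor of $e^{1+o(1)}$.

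\subsection{Proof of Theorem \ref{thm:adaptive} (Adaptive Bounds)} \label{sec:adaptiveproof}

The lower bound is the counting argument of \cite{BJA13,TS20}. Append empty tests so that every run has exactly $\max\{T,\gamma d\}$ tests, and rename this number $T$. Fix the algorithm's internal randomness at its best value. At least $(1-\epsilon)\binom nd\ge(1-\epsilon)(n/d)^d$ sets are decoded correctly. Their outcome vectors $\mathbf y$ are distinct and have Hamming weight $|\mathbf y|\le\gamma d$. Since $p\le1$,
\begin{equation}
(1-\epsilon)\Big(\frac nd\Big)^dp^{\gamma d}\le\sum_{\mathbf y\in\{0,1\}^T}p^{|\mathbf y|}=(1+p)^T\le e^{\gamma d},
\end{equation}
which rearranges to \eqref{eq:adaptive}.

The upper bound is multi-stage splitting, which goes back to Li \cite{Li62}. Let $b=\lceil(n/d)^{1/\gamma}\rceil$, and put the items at distinct leaves of $d$ complete $b$-ary trees of depth $\gamma$. Identify each node with the pool of items in its subtree. Test the children of the roots, and then recursively the children of each positive node. A level has at most $d$ positive nodes, so each of the $\gamma$ levels takes at most $db$ tests. Each item is tested at most once per level, and the positive leaves form $\cD$. \qed

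\section{The Non-Adaptive Setting} \label{sec:nonadaptive}

All results in this section concern the near-constant tests-per-item design.

\subsection{Analysis of the DD Algorithm} \label{sec:DD}

\begin{definition} \label{def:DD}
The set $\PD$ of \emph{possible defectives} consists of the items that lie in no negative test. The \emph{DD decoder} outputs each item that is the only member of $\PD$ in some positive test.
\end{definition}

\begin{theorem}[DD Performance] \label{thm:DD}
Let $n>d\ge1$, $\gamma\ge1$, $\alpha\in(0,1)$ and $\beta\in(0,1]$. If
\begin{equation}
T\ge\gamma d\max\bigg\{\frac1\alpha\Big(\frac d\beta\Big)^{\frac1\gamma},\ \Big(\frac{2(n-d)}{d}\Big)^{\frac1\gamma}\Big(\frac d\beta\Big)^{\frac1{(1-\alpha)\gamma^2}}\bigg\}, \label{eq:T}
\end{equation}
then DD satisfies
\begin{equation}
P_e\le\exp\bigg(-\frac{3d}{16}\Big(\frac\beta d\Big)^{\frac1{(1-\alpha)\gamma}}\bigg)+\beta. \label{eq:err}
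\end{equation}
\end{theorem}
\begin{proof}
See Section \ref{sec:DDproof}.
\end{proof}

Theorem \ref{thm:TS} follows on taking $\beta=\beta_n$. Indeed, $H_2(\max\{\alpha,\frac12\})\ge H_2(\alpha)\ge\alpha\log\frac1\alpha$ and $\frac1{\alpha\gamma}\ge\frac1\gamma$, so \eqref{eq:TS} implies \eqref{eq:T}, while \eqref{eq:err} implies \eqref{eq:TSerr}.

An exponent of order $1/\gamma^2$ in \eqref{eq:T} cannot be avoided.

\begin{theorem}[Limitation of DD] \label{thm:limit}
Assume \eqref{eq:regime} with $\gamma$ constant. If $T\in\omega(d)$ and $T\in o\big(d(n/d)^{1/\gamma}d^{1/\gamma^2}\big)$, then DD has $P_e\to1$.
\end{theorem}
\begin{proof}
See Section \ref{sec:limitproof}.
\end{proof}

\textit{Comparisons:} Let
\begin{equation}
T^*=\gamma d\max\big\{d^{1/\gamma},\ (n/d)^{1/\gamma}d^{1/\gamma^2}\big\}.
\end{equation}
If $T\ge LT^*$ with $L\ge2^{1/\gamma}$, then inequality \eqref{eq:master} below, with $q=2L^{-\gamma}d^{-1/\gamma}$, gives
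\begin{equation}
P_e\le\exp\big(-\tfrac38L^{-\gamma}d^{1-1/\gamma}\big)+\big(L^{-1}+2L^{-\gamma}\big)^\gamma .
\end{equation}
Under \eqref{eq:regime}, this vanishes if $\gamma\to\infty$ and $L>1$ is fixed. It also vanishes if $\gamma\ge2$ is fixed and $L\to\infty$ slowly.

Theorem 3.3 of \cite{Geb22}, as summarized in Section I-B of that paper, asserts that DD succeeds with $(1+\epsilon)\gamma d\max\{d,n/d\}^{1/\gamma}$ tests. The stated success probability is $1-o(1)$ for $\gamma\to\infty$ and $\Omega(1)$ for constant $\gamma$. We recover this when $c>\frac12$, and when $c>0$ and $\theta>\frac12$, since in those cases $T^*=(1+o(1))\gamma d\max\{d,n/d\}^{1/\gamma}$. For constant $\gamma$ and $\theta\le\frac12$, Theorem \ref{thm:limit} shows that the assertion cannot hold in that form.

\subsection{Converse Bound for the Random Design}

\begin{definition}
The \emph{COMP decoder} outputs $\PD$. The \emph{SSS decoder} outputs a smallest set $\widehat{\cD}_{\rm SSS}$ that would produce the observed outcomes if it were the defective set.
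\end{definition}

\begin{theorem}[Design-Specific Converse] \label{thm:conv}
Assume \eqref{eq:regime}, fix $\zeta\in(0,1)$, and let $T\le(1-\zeta)\gamma d^{1+1/\gamma}$. Then COMP has $P_e\to1$. If $\gamma\ge2$, then both $\PP(|\widehat{\cD}_{\rm SSS}|<d)$ and the error probability of every decoder are at least
\begin{equation}
\frac{1-o(1)}{1+(1-\zeta)^\gamma}. \label{eq:conv}
\end{equation}
If $\gamma=1$, they are at least $\frac13-o(1)$.
\end{theorem}
\begin{proof}
See Section \ref{sec:convproof}.
\end{proof}

The proof of \cite[Thm.~8]{TS20} also uses $\gamma\ge2$ to reach \eqref{eq:conv}, and the restriction is necessary. For $\gamma=1$ and $T=(1-\zeta)d^2$, the birthday problem gives $\PP(|\widehat{\cD}_{\rm SSS}|<d)\to1-e^{-1/(2-2\zeta)}$, which is below $\frac12$ for small $\zeta$.

\subsection{Preliminary Definitions and Results} \label{sec:prelim}

\begin{definition}
An item $i$ is \emph{masked} by a set of other items if each test containing $i$ meets that set.
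\end{definition}

Suppose that $T\ge\gamma d$, and fix disjoint sets of items $\cA$ and $\cB$ with $|\cA|\le d$. At most $\gamma d$ tests contain an item of $\cA$. Add to them the lowest-numbered remaining tests, until they form a set $\cS$ of \emph{exactly} $\gamma d$ tests. Let $\cG$ be the set of items of $\cB$ all of whose draws lie in $\cS$, and let $G=|\cG|$.

\begin{lemma} \label{lem:mask}
We have $G\sim\mathrm{Binomial}(|\cB|,p^\gamma)$. Moreover, for each $i\in\cA$ and $q\in[0,1]$,
\begin{equation}
\PP\big(i\text{ is masked by }(\cA\setminus\{i\})\cup\cG\ \big|\ \cG\big)\le\big(q+p(1-q)\big)^\gamma\qquad\text{whenever }G\le qd. \label{eq:mask}
\end{equation}
\end{lemma}

\begin{proof}
Given the draws of $\cA$, the items of $\cB$ join $\cG$ independently, each with probability $(|\cS|/T)^\gamma=p^\gamma$. This proves the first claim, and shows that $\cG$ is independent of the draws of $\cA$.

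Let $K$ be the number of tests containing $i$ and no other item of $\cA$. Given the draws of $\cA$ and the set $\cG$, the $\gamma G$ draws of $\cG$ are independent and uniform on $\cS$. For $i$ to be masked, each of the $K$ tests must receive one of these draws. There are at most $(\gamma G)^K$ ways to assign distinct draws to the $K$ tests, and each assignment is realized with probability $(\gamma d)^{-K}$. The conditional probability of masking is therefore at most $(G/d)^K\le q^K$. As $K$ is independent of $\cG$, the left side of \eqref{eq:mask} is at most $\E[q^K]$.

Now reveal the draws of $\cA\setminus\{i\}$, and then those of $i$ one at a time. Give a draw of $i$ the weight $1$ if its test has already been drawn, and the weight $q$ otherwise. The product of the $\gamma$ weights is $q^K$. Whatever the past, fewer than $\gamma d$ tests have already been drawn, so the next weight has conditional mean at most $q+p(1-q)$. Hence $\E[q^K]\le(q+p(1-q))^\gamma$.
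\end{proof}

\subsection{Proof of Theorem \ref{thm:DD} (DD Performance)} \label{sec:DDproof}

Fix $\cD$. Since $\cD\subseteq\PD$, DD outputs only defectives, and it misses $i\in\cD$ exactly when $i$ is masked by $\PD\setminus\{i\}$. By \eqref{eq:T} we have $T\ge\gamma d$, so Lemma \ref{lem:mask} applies with $\cA=\cD$ and with $\cB$ the set of non-defectives. Every positive test lies in $\cS$, and hence $\PD\subseteq\cD\cup\cG$.

Let $q\in[0,1]$ satisfy $(n-d)p^\gamma\le qd/2$. Markov's inequality and $\log2-\frac12>\frac3{16}$ give
\begin{equation}
\PP(G>qd)\le2^{-qd}\,\E[2^G]=2^{-qd}(1+p^\gamma)^{n-d}\le2^{-qd}e^{qd/2}\le e^{-3qd/16}.
\end{equation}
When $G\le qd$, we sum \eqref{eq:mask} over the $d$ defectives. Thus
\begin{equation}
P_e\le e^{-3qd/16}+d\big(q+p(1-q)\big)^\gamma. \label{eq:master}
\end{equation}

Take $q=(\beta/d)^{\frac1{(1-\alpha)\gamma}}$. The two conditions in \eqref{eq:T} then say precisely that
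\begin{equation}
p\le\alpha q^{1-\alpha}\qquad\text{and}\qquad(n-d)p^\gamma\le qd/2 .
\end{equation}
By Bernoulli's inequality, $\alpha(1-q)\le1-q^\alpha$, so
\begin{equation}
q+p(1-q)\le q+q^{1-\alpha}(1-q^\alpha)=q^{1-\alpha}=(\beta/d)^{1/\gamma}.
\end{equation}
Substituting into \eqref{eq:master} gives \eqref{eq:err}. \qed

\subsection{Proof of Theorem \ref{thm:conv} (Design-Specific Converse)} \label{sec:convproof}

Let $N=|\PD\setminus\cD|$, and let $M$ count the defectives that are masked by the other defectives. COMP fails if $N\ge1$, and $|\widehat{\cD}_{\rm SSS}|<d$ if $M\ge1$. For a general decoder we use the exchange argument of \cite{Coj20}. Replacing a masked defective by any item of $\PD\setminus\cD$ preserves all outcomes. Given the design and the outcomes, $\cD$ is uniform over the consistent sets of size $d$. So every decoder succeeds with probability at most $\PP(M=0)+\E[\frac1{N+1}]$.

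It therefore suffices to show, for fixed $\cD$, that $N\to\infty$ in probability and that $\PP(M\ge1)$ obeys the stated lower bounds.

Write $T_0=(1-\zeta)\gamma d^{1+1/\gamma}$. Reducing all draws modulo $T$ turns a design with $T\lfloor T_0/T\rfloor$ tests into one with $T$ tests, and cannot decrease $M$ or $N$. We may thus assume that $T_0/2\le T\le T_0$. Then $p\in\Theta(d^{-1/\gamma})$, so $\gamma p\to0$ by \eqref{eq:regime}, and
\begin{equation}
\lambda:=dp^\gamma\ge(1-\zeta)^{-\gamma}\ge1 .
\end{equation}

\paragraph{Masked Non-Defectives}
Each of the $\gamma d$ defective draws repeats an earlier one with probability at most $p$. By Markov's inequality, at least $\gamma d/2$ tests are positive with probability at least $1-2p$. Given such defective draws, $N$ is binomial with mean at least $(n-d)(p/2)^\gamma\ge2^{-\gamma}(n-d)/d\to\infty$. Hence $N\to\infty$ in probability.

\paragraph{Masked Defectives}
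As in \cite{TS20}, we use a second moment bound. Let $A_i$ be the event that $i\in\cD$ is masked by $\cD\setminus\{i\}$, and let $W_i\le\gamma d$ be the number of tests that meet $\cD\setminus\{i\}$. Then $\PP(A_i)=\E[(W_i/T)^\gamma]\le p^\gamma$. Using $1-e^{-x}\ge x(1-x)$ for $x\ge0$, we also have
\begin{equation}
\E[W_i/T]=1-(1-1/T)^{\gamma(d-1)}\ge p(1-1/d)(1-p).
\end{equation}
Jensen's inequality now gives $\PP(A_i)=(1-o(1))p^\gamma$, so $\E[M]=(1-o(1))\lambda$.

For $i\ne j$, apply Lemma \ref{lem:mask} with $\cA=\cD\setminus\{j\}$, $\cB=\{j\}$ and $q=1/d$. The event $A_j$ forces $\cG=\{j\}$, which has probability $p^\gamma$. Hence $\PP(A_i\cap A_j)\le p^\gamma(p+1/d)^\gamma$, and the Cauchy--Schwarz inequality yields
\begin{equation}
\PP(M\ge1)\ge\frac{\E[M]^2}{\E[M^2]}\ge\frac{1-o(1)}{\lambda^{-1}+\big(1+\frac1{pd}\big)^\gamma}.
\end{equation}
If $\gamma\ge2$, then $pd\ge\sqrt d$, and the denominator is at most $(1-\zeta)^\gamma+1+o(1)$. If $\gamma=1$, then $pd=\lambda\ge1$, and it is at most $3$. \qed

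\subsection{Proof of Theorem \ref{thm:limit} (Limitation of DD)} \label{sec:limitproof}

The hypotheses say that $p\to0$ and $np^\gamma/d\in\omega(d^{-1/\gamma})$. Fix $\cD$, and call a defective \emph{isolated} if each of its draws differs from all the other $\gamma d-1$ defective draws. A defective fails to be isolated with probability at most $\gamma p$, so with probability $1-o(1)$ at least $d/2$ defectives are isolated. Condition on any such defective draws. The number $W$ of positive tests then lies in $[\gamma d/2,\gamma d]$.

Say that a non-defective \emph{blocks} a positive test $t$ if its first draw is $t$ and all its other draws are positive tests. Such an item belongs to $\PD$. Each non-defective blocks at most one test, and it blocks a given positive test with probability
\begin{equation}
u=T^{-1}(W/T)^{\gamma-1}\in\Theta(p^\gamma/d).
\end{equation}
Fix $\gamma$ disjoint groups of $m=\lfloor(n-d)/\gamma\rfloor$ non-defectives. For isolated $i$, let $B_i$ be the event that, for every $k\le\gamma$, the $k$-th test drawn by $i$ is blocked by an item of group $k$. If $B_i$ occurs, then DD misses $i$.

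With $s=1-(1-u)^m$, we have $\PP(B_i)=s^\gamma$. Distinct isolated items $i$ and $j$ share no test, so
\begin{equation}
\PP(B_i\cap B_j)=\big(1-2(1-u)^m+(1-2u)^m\big)^\gamma\le s^{2\gamma}.
\end{equation}
The number of events $B_i$ that occur thus has variance at most its mean. By Chebyshev's inequality, the probability that none occurs is at most $2/(ds^\gamma)$. This tends to zero, because $s\ge1-e^{-um}\in\Omega(\min\{1,np^\gamma/d\})$ and hence $s\in\omega(d^{-1/\gamma})$. \qed

\section{Conclusion}

Padding the positive tests to a set of fixed size reduces the analysis of DD for $\gamma$-divisible items to the single inequality \eqref{eq:mask}. Applied to all the non-defectives, it gives the theorem of Tan and Scarlett in a stronger, non-asymptotic form. Applied to a single item, it gives the pair estimate behind their converse. The padding loses little because few defective draws coincide when $p$ is small. In unconstrained designs $p$ is a constant, and we do not claim the sharp constants of \cite{JAS19} there.

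\end{document}
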